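# Sharp Minimax Constants for Tracking the Best Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret with $n$ experts when the benchmark is the best sequence of experts with at most $m$ *switches* in $T$ rounds. For every $n$ we identify a constant $\kappa_n$ such that the regret never exceeds $\kappa_n\sqrt{(m+1)T}$, and we show that this bound is *asymptotically exact* as $m$ and $T/m$ grow. The constant solves an optimization problem over potential functions. For three and four experts we solve this problem in closed form and obtain $\kappa_3^2=4/3$ and $\kappa_4^2=12/(6+\sqrt3)$. Exact results for more than two experts were previously available only against a *fixed* expert. For many experts we prove that $2\kappa_n^2=\ln n+\ln\ln\ln n+O(1)$, which improves both the usual upper bound and the usual lower bound.

## 1 Introduction

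When the environment changes over time, no single expert may predict well throughout. A learner should then be compared with a *sequence* of experts. This is the tracking problem (Littlestone & Warmuth, 1994; Herbster & Warmuth, 1998). With gains in $[0,1]$, Fixed Share has regret at most $\sqrt{(T/2)((m+1)\ln n+m\ln(eT/m))}$ (Cesa-Bianchi & Lugosi, 2006, Ch. 5). Projected or shifted entropic regularizers (Herbster & Warmuth, 2001; Abernethy et al., 2010; Buchbinder et al., 2012) remove the logarithm of the horizon. With the best shift, the standard analysis gives $\sqrt{(m+1)T(\ln n+\ln\ln n+O(1))/2}$. The usual lower bound plays $m+1$ independent games against a fixed expert. These bounds give the order of the minimax regret, but for three or four experts they differ by a factor of about two.

Against a fixed expert, the search for exact constants has a long history. Cover (1967) solved the game with two experts, and Cesa-Bianchi et al. (1997) found the leading term for large $n$. Three experts were treated by Gravin et al. (2016) and Abbasi-Yadkori et al. (2017), and four by Bayraktar et al. (2020a;b). Calder & Drenska (2026) recently solved the limiting equation for five experts under geometric stopping. Much of this progress rests on partial differential equations and their sub- and supersolutions (Drenska & Kohn, 2020; Kobzar et al., 2020), a method we also use. A recent preprint (arXiv:2612.29752) studies such limits when the *learner* pays for its switches. For a switching *benchmark*, the two-expert constant can be read from Cover's characterization and the asymptotics of truncated variation (Łochowski & Miłoś, 2013), and we do not claim it as new. To our knowledge, the constant was not known for any $n\ge3$.

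In this paper, we show that the tracking constant is determined by the smallest curvature of a potential that ignores all experts far behind the leader. We compute this curvature for three and four experts. With four experts the hardest way of splitting the experts depends on the gaps between them, and we find the boundary at which it changes. Finally, we determine $\kappa_n^2$ for all large $n$ up to an additive constant. The upper bound uses an entropy whose shift depends on the current weights. The lower bound uses a benchmark that also optimizes its switching times.

## 2 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^n$, $n\ge2$, and let $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise, and $\partial_v^2$ is the second derivative in direction $v$. For $c>0$ we define the *truncation*

$$(\Gamma_cx)_i=\max\{x_i,\ \max_j x_j-c\}.$$

It is the smallest vector above $x$ whose coordinates differ by at most $c$. Up to a change of sign, this is the work function update for uniform task systems (Borodin et al., 1992) and the span truncation of Fruit et al. (2018). We use the facts, recorded in the latter paper, that it is monotone and commutes with adding a multiple of $\mathbf 1$.

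**Learning problem.** In round $t$ the learner chooses $p_t\in\Delta$, observes $g_t\in[0,1]^n$, and gains $p_t\cdot g_t$. A sequence of experts $i_1,\dots,i_T$ *switches* at $t$ if $i_t\ne i_{t-1}$. The minimax tracking regret is

$$\mathcal R_n(T,m)=\inf_{\text{learner}}\ \sup_{g_1,\dots,g_T}\Big\{\max_{i_1,\dots,i_T:\ \le m\text{ switches}}\ \sum_{t}g_t(i_t)-\sum_t p_t\cdot g_t\Big\}.$$

## 3 Tracking with a Price per Switch

### 3.1 Relaxing the switching budget

We first let the benchmark switch freely at price $c$:

$$W_c=\max_{i_1,\dots,i_T}\Big\{\sum_t g_t(i_t)-c\cdot\#\text{switches}\Big\}.$$

For arbitrary real gains, dynamic programming gives

$$W_c=\max_i x_T(i),\qquad x_0=0,\quad x_t=\Gamma_c(x_{t-1}+g_t).\tag{1}$$

### 3.2 Learning with a potential

**Definition 1.** A function $h:\mathbb R^n\to\mathbb R$ is a *$\mu$-potential* if:

- (P1) $h$ is nondecreasing and $h(x+t\mathbf 1)=h(x)+t$;
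- (P2) $h(\Gamma_1x)=h(x)$;
- (P3) $h(x+tv)+h(x-tv)-2h(x)\le\mu t^2$ for all $v\in\{0,1\}^n$ and $t\ge0$.

By (P1), potentials are 1-Lipschitz in the supremum norm.

**Lemma 1.** *If a $\mu$-potential exists and $\mu'>\mu$, there is a smooth $\mu'$-potential $h$ that is invariant under permutations of the coordinates. It satisfies $\nabla h\in\Delta$, $\partial_v^2h\le\mu'$ for $v\in\{0,1\}^n$, and $\partial_ih(x)=0$ whenever $x_i\le\max_jx_j-1$.*

*Proof.* Average over permutations and convolve with a smooth symmetric density on $[-\varepsilon/2,\varepsilon/2]^n$. The result $\tilde h$ satisfies (P1) and (P3). By (P2), $\partial_i\tilde h(x)=0$ when $x_i\le\max_j x_j-1-\varepsilon$. Take $h(x)=\tilde h((1+\varepsilon)x)/(1+\varepsilon)$ with $(1+\varepsilon)\mu\le\mu'$. ∎

**Proposition 2.** *If $h$ is a smooth $\mu$-potential and $c>0$, there is a learner such that, for all gain sequences,*

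$$W_c-\sum_tp_t\cdot g_t\le c+\frac{\mu T}{2c}.$$

*Proof.* Let $h_c(x)=c\,h(x/c)$. For gains in $\{0,1\}^n$, play $p_t=\nabla h_c(x_{t-1})$. By (P2) and Taylor's formula,

$$h_c(x_t)=h_c(x_{t-1}+g_t)\le h_c(x_{t-1})+p_t\cdot g_t+\mu/(2c).$$

By (P1), $h_c(x_T)-h_c(0)\ge\min_ix_T(i)\ge W_c-c$. Summing over $t$ proves the claim. For general gains, run this learner on independent Bernoulli variables with means $g_t(i)$ and play its expected weights. The bound is preserved because $W_c$ is convex in the gains. ∎

## 4 The Variational Problem

Prop. 2 leads to the problem

$$\mu_n=\inf\{\mu:\ \text{a }\mu\text{-potential on }\mathbb R^n\text{ exists}\},\qquad \kappa_n=\sqrt{2\mu_n}.\tag{2}$$

We begin with a simple bound in each direction.

**One leader.** Moving a single expert away from the others already forces some curvature.

**Lemma 3.** $\mu_n\ge1-1/n$.

*Proof.* For $h$ as in Lem. 1, $\partial_1h(s,0,\dots,0)$ equals $1/n$ at $s=0$ and $1$ at $s=1$. Its derivative in $s$ is at most $\mu'$. ∎

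**Regularizers.** The next lemma restates the standard analysis of regularized tracking algorithms.

**Lemma 4.** *Let $\Psi$ be twice continuously differentiable on $\Delta$. Suppose that $\partial_i\Psi-\partial_j\Psi\le\eta$ for all $i,j$, and that $\partial^2_\xi\Psi\ge\|\xi\|_1^2/\Omega$ whenever $\sum_i\xi_i=0$. Then $\mu_n\le\eta\Omega/4$.*

*Proof.* Let $h(x)=\max_{p\in\Delta}\{p\cdot x-\Psi(p)/\eta\}$, which satisfies (P1). If $x_i\le x_j-1$, moving mass from $i$ to $j$ does not decrease the objective. So some maximizer at $\Gamma_1x$ vanishes on all raised coordinates, which gives (P2).

Let $p$ be the maximizer at $x$. For $v\in\{0,1\}^n$ and $\sum_i\xi_i=0$ we have $|\xi\cdot v|\le\|\xi\|_1/2$. Strong convexity therefore gives

$$h(x\pm tv)-h(x)\mp t\,p\cdot v\le\max_{r\ge0}\Big\{\frac{tr}2-\frac{r^2}{2\eta\Omega}\Big\}=\frac{\eta\Omega t^2}8 .$$

Adding the two inequalities gives (P3). ∎

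**Example 1.** The regularizer $\|p\|_2^2/2$ gives $\mu_n\le n/4$. The shifted entropy $\sum_i(p_i+a)\ln(p_i+a)$ gives $4\mu_n\le(1+na)\ln(1+1/a)$. The infimum of this bound over $a$ is $\ln n+\ln\ln n+O(1)$.

Our first main result is that nothing is lost, to leading order, by pricing the switches and using a potential.

**Theorem 5.** *For all $n,T,m$ we have $\mathcal R_n(T,m)\le\kappa_n\sqrt{(m+1)T}$. For fixed $n$,*

$$\mathcal R_n(T,m)=(\kappa_n+o(1))\sqrt{mT}\qquad\text{as }m\to\infty\text{ and }T/m\to\infty .$$

By Lem. 1 and Prop. 2, $\mathcal R_n(T,m)\le(m+1)c+\mu_nT/(2c)$ for every $c$, and optimizing $c$ proves the upper bound. The lower bound is proved in App. A. It uses a random gain sequence that does not depend on the learner.

## 5 Three and Four Experts

In this section we solve (2) for $n\le4$.

### 5.1 A sufficient condition

It is enough to work with sorted vectors of bounded range, that is, on

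$$\mathcal A=\{x:\ x_1\ge x_2\ge\dots\ge x_n\ge x_1-1\}.$$

**Lemma 6.** *Let $f:\mathcal A\to\mathbb R$ have a Lipschitz gradient and satisfy $f(x+t\mathbf 1)=f(x)+t$. Suppose that*

- (V1) *$\partial_v^2f\le\mu$ almost everywhere, for every $v\in\{0,1\}^n$;*
- (V2) *$\partial_if\le\partial_{i+1}f$ wherever $x_i=x_{i+1}$;*
- (V3) *$\partial_nf\le0$ wherever $x_n=x_1-1$.*

*Then $\mu_n\le\mu$.*

The proof is in App. B. The function $f$ need not be monotone, and the boundary conditions are only inequalities. We use this freedom for four experts. Since $\partial_v^2f=\partial_{\mathbf 1-v}^2f$, it suffices to specify $f$ on $\{x_n=0\}$ and to check (V1) when $v_n=0$.

### 5.2 Exact values

**Theorem 7.** *We have $\mu_2=1/2$, $\mu_3=2/3$ and $\mu_4=6/(6+\sqrt3)$. Equivalently,*

$$\kappa_2=1,\qquad\kappa_3=\frac2{\sqrt3},\qquad\kappa_4=\sqrt{\frac{12}{6+\sqrt3}} .$$

*Proof for $n\le3$.* Lem. 3 gives the lower bounds, and Ex. 1 gives $\mu_2\le1/2$. For $n=3$ and $1\ge s\ge b\ge0$, let

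$$f(s,b,0)=\frac{s+b}3+\frac{s^2-sb+b^2}3-\frac{sb^2}6+\frac{b^3}{18}.$$

Its partial derivatives are

$$\partial_1f=\frac{1+2s-b}3-\frac{b^2}6,\qquad\partial_2f=\frac{1+2b-s-sb}3+\frac{b^2}6,\qquad\partial_3f=\frac{(1-s)(1-b)}3 .$$

Thus (V2) and (V3) hold with equality. The second derivatives in directions $(1,0,0)$, $(0,1,0)$ and $(1,1,0)$ are $2/3$, $(2-s+b)/3$ and $(2-s-b)/3$. All are at most $2/3$, so Lem. 6 applies. ∎

With four experts Lem. 3 is no longer tight. The value is determined on the triangle of vectors $(s,b,b,0)$, where the two middle experts are tied. Let $\nu=(1+\sqrt3)/2$. When $1-b\ge\nu(1-s)$, the binding constraint in (P3) sets the leader against the other three experts. Otherwise it sets the two middle experts against the two extreme ones. In App. C we solve the problem on this triangle and extend the solution to $\mathcal A$.

## 6 Many Experts

**Theorem 8.** *As $n\to\infty$,*

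$$2\kappa_n^2=4\mu_n=\ln n+\ln\ln\ln n+O(1).$$

The proof is in App. D. The regret against a fixed expert over $\ell$ rounds is at most $\sqrt{\ell\ln n/2}$ (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2). Concatenating such games therefore cannot prove more than $2\kappa_n^2\ge\ln n$. On the other side, Ex. 1 only gives $\ln n+\ln\ln n+O(1)$. By Thm. 8, both are at an unbounded distance from the truth.

## 7 Numerical Comparison

The table lists coefficients of $\sqrt{mT}$. The first row uses the fixed-expert constants $\sqrt{1/(2\pi)}$, $\sqrt{8/(9\pi)}$ and $\sqrt{\pi/8}$ (Cover, 1967; Abbasi-Yadkori et al., 2017; Bayraktar et al., 2020b). The last row is the infimum over $a$ of the bound in Ex. 1.

| | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|
| Lower bound from independent games | 0.399 | 0.532 | 0.627 |
| **Exact constant $\kappa_n$** | **1** | **1.155** | **1.246** |
| Upper bound from shifted entropy | 1 | 1.172 | 1.269 |

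For few experts, most of the gap was in the lower bound. In particular, Thm. 7 shows that a well-tuned shifted entropy is within two percent of optimal for $n\le4$.

## 8 Conclusion

We characterized the minimax constant for tracking any fixed number of experts, in the regime where switches are both numerous and far apart. We computed it exactly for three and four experts, and we found its square up to an additive constant for many experts. We have no closed form for $n\ge5$, and we do not know whether the $O(1)$ term in Thm. 8 converges. The exact constant for a bounded number $m\ge1$ of switches is also not determined here.

## Index of the Appendix

- App. A proves the lower bound of Thm. 5.
- App. B turns a function on $\mathcal A$ into a potential (Lem. 6).
- App. C computes $\mu_4$ (Thm. 7).
- App. D proves both bounds of Thm. 8.

## A Optimality of Potentials (Proof of Thm. 5)

Fix $\varepsilon\in(0,1/10)$ and put $\lambda=\mu_n/2$, which is positive and finite by Lem. 3 and Ex. 1. Constants in $O(\cdot)$ may depend on $n$ and $\varepsilon$.

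A *splitting adversary* chooses $v_t\in\{0,1\}^n$ from the past gains and then sets $g_t=v_t$ or $g_t=\mathbf 1-v_t$ by a fair coin. Every learner and every fixed expert then has conditional expected gain $1/2$ in each round.

### A.1 The priced game

Let $V_0(x)=\max_ix_i$ and

$$V_{t+1}(x)=\max_{v\in\{0,1\}^n}\tfrac12\big[V_t(\Gamma_cx+v)+V_t(\Gamma_cx-v)\big].$$

Each $V_t$ satisfies (P1) and $V_t\circ\Gamma_c=V_t$. By (1), $V_\ell(0)$ is the largest value of $\mathbb EW_c-\ell/2$ over splitting adversaries playing $\ell$ rounds.

**Lemma 9.** *For all sufficiently large $c$ and all $\ell\ge1$, $V_\ell(0)\ge(1-\varepsilon^2)\lambda\ell/c$.*

*Proof.* Since $\Gamma_cx\ge x$, we have $V_t(x+v)+V_t(x-v)\le2V_{t+1}(x)$. So the average $U=\ell^{-1}\sum_{t<\ell}V_t$ satisfies

$$U(x+v)+U(x-v)-2U(x)\le\frac2\ell\big(V_\ell(x)-\max_ix_i\big)\le\frac{2V_\ell(0)}\ell .$$

A second difference with step $kv$ is a sum of $k^2$ second differences with step $v$. Hence $x\mapsto(U(cx)-U(0))/c$ satisfies (P1), (P2), and also (P3) for $t\in\mathbb N/c$ with constant $2cV_\ell(0)/\ell$.

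Suppose that the lemma fails along a sequence $c\to\infty$. These functions are 1-Lipschitz and vanish at $0$, so a subsequence converges locally uniformly. The limit is a $(1-\varepsilon^2)\mu_n$-potential, contradicting (2). ∎

### A.2 Counting the switches

Let $c$ be large and $\ell=\lceil c^2/(\lambda\varepsilon^2)\rceil$, so that $c\le\varepsilon^2\lambda\ell/c$. Run the adversary that attains $V_\ell(0)$. Choose a sequence of experts attaining $W_c$. Let $K$ be its number of switches and $\ell/2+X$ its gain.

By Lem. 9, $\mathbb E[X-cK]\ge(1-\varepsilon^2)\lambda\ell/c$. By Lem. 1 and Prop. 2, $\mathbb E[X-c'K]\le c'+\lambda\ell/c'$ for every $c'>0$. Taking $c'=(1\pm\varepsilon)c$ and subtracting gives

$$(1-4\varepsilon)\frac{\lambda\ell}{c^2}\le\mathbb EK\le(1+4\varepsilon)\frac{\lambda\ell}{c^2},\qquad\text{and hence}\qquad\mathbb EX\ge(2-5\varepsilon)\frac{\lambda\ell}c .\tag{3}$$

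We also need second moments. The learner of Prop. 2 for price $c/2$ satisfies

$$\sum_tg_t(1)\le W_c\le W_{c/2}\le\sum_tp_t\cdot g_t+O(c).$$

Both sums differ from $\ell/2$ by a martingale of $L^2$ norm at most $\sqrt\ell=O(c)$. Moreover, $cK/2\le W_{c/2}-W_c$ and $X=W_c-\ell/2+cK$. Therefore $\|K\|_2=O(1)$ and $\|X\|_2=O(c)$.

### A.3 Meeting the budget

Set $c^2=(1+6\varepsilon)\lambda T/m$, which tends to infinity. Play $B=\lfloor T/\ell\rfloor$ independent copies of the block above, and give every expert gain $1/2$ in the remaining rounds. The number $B$ is of order $m$, so $B\ell/T\to1$.

The concatenation of the chosen sequences has at most $\sum_j(K_j+1)$ switches. By (3) and $\lambda\ell/c^2\ge\varepsilon^{-2}$, this sum has mean at most $m(1+5\varepsilon)/(1+6\varepsilon)$. Its variance is $O(m)$, so it exceeds $m$ with probability $O(1/m)$.

On that event, use expert 1 throughout instead. By Cauchy–Schwarz, this changes the expected gain by $O(cB/\sqrt m)=O(\sqrt T)$. Every learner therefore has expected regret at least

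$$B\,\mathbb EX-O(\sqrt T)\ge\Big(\frac{2-5\varepsilon}{\sqrt{1+6\varepsilon}}-o(1)\Big)\sqrt{\lambda mT}.$$

Since $2\sqrt\lambda=\kappa_n$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

## B Extending a Function on $\mathcal A$ (Proof of Lem. 6)

Let $\mathcal B=\{z:\max_iz_i-\min_iz_i\le1\}$, and extend $f$ to $\mathcal B$ by sorting the coordinates. For $z\in\mathcal B$, let $q_i(z)$ be the average of the partial derivatives of $f$, at the sorted vector, over the positions whose value is $z_i$. The vector $q(z)$ has three properties.

1. Its entries sum to $1$.
2. If $z_i=\max_jz_j-1$, then $q_i(z)\le0$, by (V2) and (V3). We call such a coordinate *low*.
3. The one-sided derivative of $f$ in any direction $v$ that stays in $\mathcal B$ is at most $q(z)\cdot v$.

For the third property, consider a group of tied coordinates. Sorting $z+tv$ puts the entries of $v$ in nonincreasing order within the group, while (V2) puts the partial derivatives in nondecreasing order. Chebyshev's sum inequality gives the claim.

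Fix $v\in\{0,1\}^n$ and let $z(t)=\Gamma_1(z+tv)$ for $t\ge0$. Each coordinate of $z(t)$ is convex and piecewise linear, with slopes in $\{0,1\}$. A slope can change from $0$ to $1$ only when the coordinate is low. Likewise, the initial velocity is at least $v$ and exceeds it only on low coordinates. So the initial derivative of $f(z(t))$ is at most $q(z)\cdot v$.

There are finitely many times at which the velocity or the order of the coordinates changes. At such a time, let $v^-$ and $v^+$ be the velocities before and after. Properties 2 and 3, the latter applied to $v^+$ and $-v^-$, give

$$\text{right derivative}\le q\cdot v^+\le q\cdot v^-\le\text{left derivative}.$$

Between these times $f(z(t))-\mu t^2/2$ is concave. Indeed, (V1) gives concavity on almost every parallel segment, and continuity gives it on all of them. We conclude that

$$f(\Gamma_1(z+tv))\le f(z)+t\,q(z)\cdot v+\mu t^2/2.\tag{4}$$

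Now define $h(x)=\min\{f(z):z\in\mathcal B,\ z\ge x\}$. The minimum is attained because $f(z)-\max_iz_i$ is bounded on $\mathcal B$. Property (P1) is immediate. Property (P2) holds because a vector in $\mathcal B$ lies above $x$ exactly when it lies above $\Gamma_1x$.

Let $z$ attain $h(x)$. Applying (4) to $v$ and to $\mathbf 1-v$ gives

$$h(x\pm tv)\le h(x)\pm t\,q(z)\cdot v+\mu t^2/2.$$

Adding the two inequalities proves (P3). ∎

## C Four Experts (Proof of Thm. 7)

Throughout this section,

$$\nu=\frac{1+\sqrt3}2,\qquad s_0=1-\frac1\nu=2-\sqrt3,\qquad\mu=\frac6{8-s_0}=\frac6{6+\sqrt3},\qquad\tau=\frac{\mu\nu^2}6 .$$

We use the identities $\nu(\nu-1)=\nu^2s_0=1/2$.

### C.1 The solution on the triangle

Split $\mathcal T=\{(s,b):0\le b\le s\le1\}$ into the regions

$$\mathcal C=\{1-b\le\nu(1-s)\},\qquad\mathcal F=\{1-b\ge\nu(1-s)\}.$$

Their interface joins $(s_0,0)$ to $(1,1)$. Define

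$$w(b)=\frac\mu3(1-b)^\nu,\qquad u(s)=\begin{cases}\mu/2-2\tau s,&s\le s_0,\\[2pt] \frac\mu3\big(\nu(1-s)\big)^\nu,&s\ge s_0.\end{cases}$$

The function $u$ is continuously differentiable, with $-2\tau\le u'\le0$. Since $1<\nu<2$, both $u$ and $u'$ are convex. We prescribe the second derivatives $\alpha=G_{ss}$, $\gamma=G_{sb}$ and $\beta=G_{bb}$ of a function $G$ as follows.

| | $\alpha$ | $\gamma$ | $\beta$ |
|---|---|---|---|
| on $\mathcal C$ | $\mu-\frac12u(s)-u'(s)(s-b)$ | $u(s)-\mu$ | $\mu$ |
| on $\mathcal F$ | $\mu$ | $w(b)-\mu$ | $\mu-w(b)-w'(b)(1-s)$ |

On the interface we have $u(s)=w(b)$, $-u'(s)(s-b)=u(s)/2$ and $-w'(b)(1-s)=w(b)$. The two rows therefore agree there. The entries are Lipschitz, because $s-b\le(\nu-1)(1-s)$ on $\mathcal C$ and $1-s\le1-b$ on $\mathcal F$. In each region $\alpha_b=\gamma_s$ and $\gamma_b=\beta_s$. Hence there is $G\in C^2(\mathcal T)$ with this Hessian and $\nabla G(0,0)=(1/4,1/2)$.

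Write $D=\partial_s+\partial_b$, $J=G_s-G_b/2$ and $Q=\alpha+\gamma+\beta/4$.

**Lemma 10.** *The following hold on $\mathcal T$, almost everywhere when third derivatives of $G$ are involved.*

- (a) *$\max\{\alpha,\beta\}=\mu$, $\ \beta_s\le0$, $\ \alpha+\gamma\ge0$ and $\gamma\le-\mu/2$.*
- (b) *$DJ\ge0$ and $D^2J\le0$.*
- (c) *$Q_s\le\tau$.*
- (d) *$2\alpha+\gamma\le\mu+4\tau(s-b)$.*
- (e) *$G$ satisfies the boundary conditions*

$$2G_s=G_b\ \text{ on }\{b=s\},\qquad2G_s+3G_b=2\ \text{ on }\{b=0\},\qquad G_s+G_b=1\ \text{ on }\{s=1\}.\tag{5}$$

*Proof.* (a) On $\mathcal F$ we have $\beta_s=w'\le0$, and $\beta=\mu$ on the interface. On $\mathcal C$ we have $\alpha_b=u'\le0$, and $\alpha=\mu$ on the interface. For $s\le s_0$, $\alpha(s,0)=3\mu/4+3\tau s$, which rises linearly to $\mu$ at $s_0$. Thus $\max\{\alpha,\beta\}=\mu$. The other claims are read from the table.

(b) We have $DJ=\alpha+\gamma/2-\beta/2$. On $\mathcal C$ this is $-u'(s)(s-b)\ge0$, and $D^2J=-u''(s)(s-b)\le0$. On $\mathcal F$, put $r=(1-s)/(1-b)\le1/\nu$. Then

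$$DJ=w+\tfrac12w'\cdot(1-s)=w\,(1-\nu r/2)\ge0,\qquad D^2J=\tfrac12w'\,\big(1-(\nu-1)r\big)\le0 .$$

(c) On $\mathcal C$, $Q_s=-u'(s)/2-u''(s)(s-b)\le\tau$. On $\mathcal F$, $Q_s=w'(b)/4\le0$.

(d) On $\mathcal C$ the left side is $\mu-2u'(s)(s-b)$. On $\mathcal F$ it does not depend on $s$, so the bound carries over from the interface.

(e) The first two conditions hold at the origin. The first persists because $DJ=0$ on the diagonal. The second persists because $2\alpha+3\gamma=0$ on $\{b=0\}$. By the computation in (a),

$$G_s(1,0)=\tfrac14+\int_0^1\alpha(s,0)\,ds=\tfrac14+\mu\,(1-s_0/8)=1 .$$

The second condition then gives $G_b(1,0)=0$, so the third holds at $(1,0)$. It persists because $\gamma+\beta=0$ on $\{s=1\}$. ∎

### C.2 Lower bound

Suppose that $\mu_4<\mu$. Take $h$ from Lem. 1 with $\mu'<\mu$, and put $F(s,b)=h(s,b,b,0)$. Then $F_{ss},F_{bb}\le\mu'$. The function $F$ satisfies (5), because tied coordinates have equal partial derivatives and $\partial_4h=0$ when $s=1$. Let

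$$U=F-G+\varepsilon\phi,\qquad\phi(s,b)=\tfrac34s^2-sb+b^2-\tfrac14s .$$

By Lem. 10(a), for small $\varepsilon>0$ either $U_{ss}<0$ or $U_{bb}<0$ at each point. So $U$ has no interior minimum.

On the open edges $\{b=s\}$, $\{b=0\}$ and $\{s=1\}$, the directions $(2,-1)$, $(2,3)$ and $(-1,-1)$ respectively point into $\mathcal T$. By (5), the derivative of $F-G$ in each of these directions is zero. The derivatives of $\phi$ are $-1/2$, $-1/2$ and $-1/4-b$. So $U$ has no minimum on an open edge.

At each corner, two independent conditions in (5) give $\nabla(F-G)=0$. The derivative of $\phi$ is negative in direction $(1,0)$ at the origin, and negative towards the origin at the other two corners. Thus $U$ has no minimum on the compact set $\mathcal T$, a contradiction. Hence $\mu_4\ge\mu$.

### C.3 Upper bound

For $1\ge x_1\ge x_2\ge x_3\ge0$, put $b=(x_2+x_3)/2$, $y=x_1-x_2$ and $d=x_2-x_3$. Define

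$$f(x_1,x_2,x_3,0)=G(x_1,b)+S(x_2,x_3)-\tau\Big(\frac{yd^2}2+\frac{d^3}3\Big),\qquad S(x_2,x_3)=\int_{x_3}^{x_2}J\Big(t,\frac{t+x_3}2\Big)dt .$$

This function has a Lipschitz gradient, and we check the conditions of Lem. 6. Below, $\alpha,\beta,\gamma,Q$ are evaluated at $(x_1,b)$, and a bar denotes evaluation at $(x_2,b)$.

We have $\partial_2S=J(x_2,b)$, and therefore

$$\partial_2^2S=\bar\alpha-\tfrac14\bar\beta,\qquad\partial_2^2S+2\partial_2\partial_3S=\bar Q-\bar\beta.\tag{6}$$

Applying $\partial_2+\partial_3$ to $S$ replaces $J$ by $DJ$ under the integral. By Lem. 10(b), $(\partial_2+\partial_3)S\ge0$, and $I:=(\partial_2+\partial_3)^2S\le0$ almost everywhere. By (6), $\partial_3^2S=I+\bar\beta-\bar Q$.

**Condition (V1).** The seven second derivatives are as follows. Each is at most $\mu$, by $I\le0$ and the indicated parts of Lem. 10.

| $(v_1,v_2,v_3)$ | $\partial_v^2f$ | Lem. 10 |
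|---|---|---|
| $(1,0,0)$ | $\alpha$ | (a) |
| $(0,1,0)$ | $\bar\alpha+\frac14(\beta-\bar\beta)-\tau y$ | (a) |
| $(0,0,1)$ | $\frac14\beta+\frac34\bar\beta-(\bar\alpha+\bar\gamma)+I-\tau(y+2d)$ | (a) |
| $(0,1,1)$ | $\beta+I$ | (a) |
| $(1,0,1)$ | $(Q-\bar Q-\tau y)+\bar\beta+I$ | (a), (c) |
| $(1,1,0)$ | $(Q-\bar Q-\tau y)+(2\bar\alpha+\bar\gamma-2\tau d)$ | (c), (d) |
| $(1,1,1)$ | $\alpha+2\gamma+\beta+I$ | (a) |

**Condition (V3).** At $x_1=1$, (5) gives $\partial_4f=1-(\partial_1+\partial_2+\partial_3)f=-(\partial_2+\partial_3)S\le0$.

**Condition (V2) for $i=1,2$.** We have $(\partial_1-\partial_2)f=J(x_1,b)-J(x_2,b)-\tau yd$, which vanishes when $y=0$. When $d=0$, the gradient of $S$ vanishes because $J=0$ on the diagonal. The gradient of the cubic term also vanishes, so $\partial_2f=\partial_3f$.

**Condition (V2) for $i=3$.** Let $x_3=0$, so that $x_2=2b$ and $b\le1/2$. We must show that

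$$\Xi:=\partial_3f-\partial_4f=\big(G_s+\tfrac32G_b\big)(x_1,b)-1+\partial_2S+2\partial_3S+\tau x_1x_2$$

is nonpositive. It vanishes at the origin. Define $Z=\alpha+\frac32\gamma+2\tau b$ as a function on $\mathcal T$. Then $\partial_1\Xi=Z(x_1,b)$. By (6), also $\partial_2\Xi=Z(x_1,b)$ when $x_1=x_2$.

The function $Z$ is nonincreasing in $s$, since $Z_s=-u''(s)(s-b)$ on $\mathcal C$ and $Z_s=0$ on $\mathcal F$. Put $\zeta(t)=Z(2t,t)$. Integrating first along $x_1=x_2$ and then in $x_1$ gives

$$\Xi\le4\int_0^b\zeta(t)\,dt+(x_1-2b)\,\zeta(b).\tag{7}$$

The point $(2t,t)$ lies in $\mathcal C$ for $t\le t_0:=(\nu-1)/(2\nu-1)$, and $t_0<1/4$. For such $t$,

$$\zeta(t)=u(2t)-u(0)-t\,\big(u'(0)+u'(2t)\big)\le0,$$

by the trapezoid inequality for the convex function $u'$. For $t\ge t_0$,

$$\zeta(t)=\frac\mu2\,\psi(t),\qquad\psi(t)=(1-t)^\nu-1+\tfrac23\nu^2t .$$

The function $\psi$ is convex and $\psi(0)=0$. From $(3/4)^\nu<0.676$, $(1/2)^\nu<0.389$ and $\frac23\nu^2<1.245$ we obtain $\psi(1/4)<-0.012$ and $\psi(1/2)<0.012$. Hence $\zeta\le0$ on $[0,1/4]$, and $\int_{1/4}^{1/2}\zeta\le0$ by the trapezoid inequality.

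If $\zeta(b)\le0$, convexity gives $\zeta\le0$ on $[0,b]$, and (7) gives $\Xi\le0$. If $\zeta(b)>0$, then $\zeta$ is positive and increasing on $[b,1/2]$. The last term of (7) is then at most $2\int_b^{1/2}\zeta$, so $\Xi\le4\int_0^{1/2}\zeta\le0$.

Lem. 6 now gives $\mu_4\le\mu$. ∎

## D Many Experts (Proof of Thm. 8)

Let $n$ be large and $L=\ln n$. The letter $C$ denotes absolute constants.

### D.1 Upper bound

Put $\varepsilon=1/\ln L\le1/4$ and $\varphi(z)=z\ln z$. Define

$$q=\|p\|_2+\frac1L,\qquad a=\frac{\varepsilon q}n,\qquad\Psi(p)=\sum_i\big[\varphi(p_i+a)-\varphi(a)\big]+6\varepsilon\sum_i\varphi\Big(p_i+\frac1L\Big).$$

The shift $a$ depends on $p$. We bound the two constants in Lem. 4.

**Range of the gradient.** Up to a term independent of $i$,

$$\partial_i\Psi=\ln\Big(1+\frac{p_i}a\Big)+\frac{\varepsilon p_i}{\|p\|_2}\cdot\frac1n\sum_j\ln\Big(1+\frac{p_j}a\Big)+6\varepsilon\ln(1+Lp_i).$$

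All three terms are nonnegative. Since $p_i\le q$, the first is at most $\ln(1+n/\varepsilon)$. By Jensen's inequality, the second is at most $\varepsilon\ln(1+L/\varepsilon)\le C$. The third is at most $C$. So we can take $\eta=L+\ln\ln L+C$.

**Strong convexity.** Let dots denote derivatives in direction $\xi$. Then

$$\partial_\xi^2\Psi=\sum_i\frac{(\xi_i+\dot a)^2}{p_i+a}-\frac{n\dot a^2}a+\ddot a\sum_i\ln\Big(1+\frac{p_i}a\Big)+6\varepsilon\sum_i\frac{\xi_i^2}{p_i+1/L}.$$

We have $\ddot a\ge0$ because $q$ is convex. Cauchy–Schwarz and $q\ge p_i+1/L$ give

$$\frac{(\xi_i+\dot a)^2}{p_i+a}\ge\frac{\xi_i^2}{p_i+2a}-\frac{\dot a^2}a,\qquad\frac{n\dot a^2}a=\frac{\varepsilon\dot q^2}q\le\varepsilon\sum_i\frac{\xi_i^2}{p_i+1/L}.$$

It follows that

$$\partial_\xi^2\Psi\ge\sum_i\frac{\xi_i^2}{\omega_i}\ge\frac{\|\xi\|_1^2}{\sum_i\omega_i},\qquad\text{where}\quad\frac1{\omega_i}=\frac1{p_i+2a}+\frac{4\varepsilon}{p_i+1/L}.$$

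For $\theta\ge0$ the map $z\mapsto z/(1+\theta z)$ is 1-Lipschitz on $z\ge0$. Also $1/(1+z)\le1-z/2$ on $[0,1]$. Therefore

$$\omega_i\le2a+p_i-\frac{2\varepsilon p_i^2}{p_i+1/L}\le2a+p_i-\frac{2\varepsilon p_i^2}q .$$

Since $\|p\|_2^2/q\ge q-2/L$, summing gives $\sum_i\omega_i\le1+4\varepsilon/L$. Lem. 4 with $\Omega=1+4\varepsilon/L$ yields $4\mu_n\le L+\ln\ln L+C$.

### D.2 Lower bound

We test a potential on Gaussian gains. The extra term $\ln\ln L$ arises as in the polymer model of Brunet & Derrida (2004). The proof does not use their results.

Let $h$ be a smooth $\mu$-potential and $h_c(x)=c\,h(x/c)$. Averaging $\partial_v^2h\le\mu$ over all $v\in\{0,1\}^n$ and using $\nabla^2h\,\mathbf 1=0$ shows that the Laplacian of $h$ is at most $4\mu$.

Run (1) with independent gains $g_t(e)\sim\mathcal N(-1/2,1)$, where $e$ indexes the experts. By (P2) and Itô's formula, $\mathbb Eh_c(x_t)\le\mathbb Eh_c(x_{t-1})+2\mu/c-1/2$. As in Prop. 2,

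$$\mathbb EW_c\le c+T\,(2\mu/c-1/2).\tag{8}$$

We will show that $\mathbb EW_c$ is bounded below along a sequence $T\to\infty$ when $c=L+\ln\ln L-C$. Then (8) gives $4\mu\ge c$, as required.

**Switching inside windows.** Let $P=2\lceil L\rceil$ and $N=\lfloor\sqrt L\rfloor$. Window $k$ consists of the times $kP+1,\dots,kP+N$. Take two disjoint groups of $\lfloor n/2\rfloor$ experts and use them in alternate steps.

In step $k$, let $\xi_{ij}^e$ be the total gain of expert $e$ over the rounds in $(kP+i,\,(k+1)P+j]$. Set $Y_0=0$ and

$$Y_{k+1}(j)=\max_{i,e}\big\{Y_k(i)+\xi_{ij}^e\big\}-c,$$

where $e$ ranges over the group used in step $k$. Different steps use disjoint sets of gains and are therefore independent.

Each $Y_k(j)$ is the priced gain of a sequence of experts from window $0$ to window $k$. Put $Z_k=\sum_j\exp Y_k(j)$. For $T=kP+N$, we have $\mathbb EW_c\ge\mathbb E\ln Z_k-C_n$ with $C_n$ independent of $k$. Moreover,

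$$\frac{Z_{k+1}}{Z_k}=\exp(L-c)\,\Sigma,\qquad\Sigma=\sum_j\max_{i,e}\,w_i\exp(\xi_{ij}^e-L),\qquad w_i=\frac{\exp Y_k(i)}{Z_k}.$$

The next lemma makes $\mathbb E\ln Z_k$ nondecreasing for our choice of $c$, and so completes the proof of Thm. 8.

**Lemma 11.** *For every fixed probability vector $w$, $\mathbb E\ln\Sigma\ge\ln\ln L-C$.*

*Proof.* If $\xi$ is Gaussian with variance $\sigma^2$, then

$$\mathbb P(\xi>z)=\mathbb E[\exp\xi]\int_z^\infty\exp(-r)\,\rho(r)\,dr,\tag{9}$$

where $\rho$ is the density of $\mathcal N(\mathbb E\xi+\sigma^2,\sigma^2)$.

*One expert.* For a fixed expert, $\xi_{ij}$ has variance $2L+O(\sqrt L)$ and $\mathbb E\exp\xi_{ij}=1$. The corresponding density $\rho$ has mean $L+O(\sqrt L)$. For $y>0$, put

$$A_{ij}=\{w_i\exp(\xi_{ij}-L)>y\},\qquad\pi_i=\frac{w_i}{nNy}.$$

By (9),

$$\mathbb P(A_{ij})\le C\pi_i\ \text{ always},\qquad\mathbb P(A_{ij})\ge\pi_i/C\ \text{ if }|\ln(y/w_i)|\le\sqrt L.\tag{10}$$

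The difference $\xi_{ij}-\xi_{i'j'}$ has variance $\delta=|i-i'|+|j-j'|$. So the average $\xi$ of these two variables has $\mathbb E\exp\xi=\exp(-\delta/8)$, and its variance is at least $L$. Applying (9) to this average gives

$$\mathbb P(A_{ij}\cap A_{i'j'})\le C\sqrt{\pi_i\pi_{i'}}\,\exp(-\delta/8).$$

Let $M$ count the events $A_{ij}$ that occur. Using $2\sqrt{\pi_i\pi_{i'}}\le\pi_i+\pi_{i'}$ gives $\mathbb EM\le\mathbb EM^2\le C/(ny)$. Put $y_0=N^{-1/4}$. The indices with $w_i\ge1/(2N)$ carry at least half of the weight, so (10) gives $\mathbb EM\ge1/(Cny)$ for $y\in[y_0,1]$.

Let $H_e=\max_{i,j}w_i\exp(\xi_{ij}^e-L)$. The first and second moment inequalities give

$$\mathbb P(H_e>y)\le\frac C{ny}\quad(y>0),\qquad\mathbb P(H_e>y)\ge\frac1{Cny}\quad(y_0\le y\le1).$$

*Summing over experts.* The variables $H_e$ are independent. Integrating their tails shows that

$$\Sigma'=\sum_e\min\{H_e,1\}\,\mathbb 1\{H_e>y_0\}$$

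has mean at least $(\ln L)/C$ and variance at most $C$.

We have $\Sigma\ge\Sigma'$ unless two different experts satisfy $\max_iw_i\exp(\xi^e_{ij}-L)>y_0$ for the same $j$. By (10), this has probability at most $N\,(C/(Ny_0))^2=C^2N^{-1/2}$. Chebyshev's inequality therefore gives

$$\mathbb P\big(\Sigma<(\ln L)/C\big)\le C/(\ln L)^2 .\tag{11}$$

*The lower tail.* Choose $i$ with $w_i\ge1/N$. Then $\ln\Sigma\ge\max_e\xi_{i1}^e-L-\ln N$, so the negative part of $\ln\Sigma$ has $L^2$ norm at most $CL$. Apply (10) with $y=w_iL^{-3}$. By independence of the experts, $\ln\Sigma\ge-4\ln L$ except with probability at most $\exp(-L^2)$.

By Cauchy–Schwarz, this exceptional event contributes $o(1)$ to $\mathbb E\ln\Sigma$. The rest of the event in (11) lowers the expectation by at most $C/\ln L$. Hence $\mathbb E\ln\Sigma\ge\ln\ln L-C$. ∎
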